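# ON THE COMPLEXITY OF HIGH-ORDER REGULARIZATION UNDER A ONE-SIDED TAYLOR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evaluation bound $O(\varepsilon^{-(p+1)/p})$ for $p$th-order regularization rests on two inequalities: an upper bound on the Taylor error of the objective function, and a bound on the Taylor error of its gradient. We determine what remains when only the first is assumed. For even $p$, the first implies the second. For odd $p\ge3$, and smooth functions with bounded Hessian and bounded initial gap, we find the optimal dimension-independent complexity of computing an $\varepsilon$-approximate first-order stationary point. Without constraints, it is $\Theta(\varepsilon^{-p/(p-1)})$ for $p\ge5$, so exactly one order is lost, but it is still $\Theta(\varepsilon^{-4/3})$ for $p=3$. With bound constraints, it is $\Theta(\varepsilon^{-p/(p-1)})$ for every odd $p\ge3$ if the Taylor and Hessian bounds hold on the whole space, and $\Theta(\varepsilon^{-2})$ if they hold only on the box. The lower bounds apply to randomized algorithms that evaluate derivatives of all orders. The dimension and the box in the examples depend on $\varepsilon$.

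**Key words.** Nonlinear programming, bound-constrained minimization, regularization, high-order models, complexity, lower bounds.

**AMS subject classifications.** 90C30, 90C26, 65K05, 90C60, 68Q25.

## 1. Introduction.

This paper concerns the number of evaluations needed to find an approximate stationary point of the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in D, \tag{1}$$

where $f$ is smooth and possibly nonconvex, and $D$ is $\mathbb R^n$ or a box. Let $T_p(x,s)=\sum_{j=1}^p\nabla^jf(x)[s]^j/j!$. Birgin and Martínez [3, Theorem 3.1] proved that regularized minimization of $T_p$ has complexity $O(\varepsilon^{-(p+1)/p})$. In place of a Lipschitz condition, they impose two separate inequalities along the steps of their algorithm:

$$f(x+s)\le f(x)+T_p(x,s)+L\|s\|^{p+1}, \tag{2}$$

$$\|\nabla f(x+s)-\nabla_sT_p(x,s)\|\le L\|s\|^p. \tag{3}$$

Inequality (2) is one-sided. It says that the regularized model overestimates $f$, and it alone guarantees sufficient descent. For $p=1$, it is the descent lemma, which is well known to suffice for the complexity of projected gradients. We ask whether it also suffices for larger $p$, allowing any algorithm.

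For even $p$, the answer is affirmative and elementary. For odd $p\ge3$, assuming also a bounded Hessian and a bounded initial gap, we prove that the optimal dimension-independent complexity is as follows.

| Feasible set | Where (2) and the Hessian bound hold | $p=3$ | odd $p\ge5$ |
|---|---|---|---|
| $\mathbb R^n$ | $\mathbb R^n$ | $\Theta(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-p/(p-1)})$ |
| box | $\mathbb R^n$ | $\Theta(\varepsilon^{-3/2})$ | $\Theta(\varepsilon^{-p/(p-1)})$ |
| box | the box | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

Thus, the exponent $(p+1)/p$ survives in just one of the six cases. The last row is the closest to [3], where only feasible points enter (2), and it holds even with $L=0$. If the Hessian bound is dropped and $p\ge5$ is odd, no finite bound in terms of $L$, $\varepsilon$, and the initial gap exists.

Several lines of research bear on these results. The exponent $3/2$ of cubic regularization [13] was extended to arbitrary order in [2], to constraints in [3, 7], and to Hölder-continuous derivatives in [8]. These analyses use (3) or an analogue. Carmon, Duchi, Hinder, and Sidford [6] proved the lower bound $\Omega(\varepsilon^{-(p+1)/p})$ for Lipschitz $p$th derivatives. As far as we know, no larger bound was available under (2) for algorithms that use derivatives of all orders. We use their chain function and a randomization argument in the manner of [6, 14]. Hamaguchi, Marumo, and Takeda [9] recently proved that deterministic first-order algorithms need $\Omega(\varepsilon^{-2})$ evaluations on a known polytope. Their objective is quadratic, so that obstruction disappears once Hessians may be evaluated. For $p=3$, our algorithm follows the principle of [5]: treat a proximal subproblem as convex, and turn any failure into descent by testing points on both sides. Methods that exploit a Lipschitz third derivative using only gradients and Hessians appear in [12] for convex problems and in [10] for nonconvex ones.

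Section 2 gives the upper bounds that follow from known algorithms. Section 3 constructs a chain whose derivative of order $p+1$ is almost nonpositive. Sections 4 and 5 use it to prove the lower bounds without constraints and on boxes. Section 6 treats the exceptional case $p=3$. Conclusions are drawn in Section 7.

**Notation.** We write $g=\nabla f$, $H=\nabla^2f$, and $g_P(x)=P_D(x-g(x))-x$, where $P_D$ is the Euclidean projection. A point $x\in D$ is *$\varepsilon$-stationary* if $\|g_P(x)\|\le\varepsilon$. Norms are Euclidean or induced, $\|v\|_B=(v^TBv)^{1/2}$, and $\lambda_1(H)$ is the smallest eigenvalue of $H$. By a theorem of Banach [1], the norm of a symmetric $k$-linear form $S$ equals $\max_{\|v\|=1}|S[v]^k|$, so derivatives may be bounded along lines. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences.

## 2. Consequences of the one-sided bound.

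Consider problem (1), where $D$ is $\mathbb R^n$ or a box with nonempty interior, $x^0\in D$ is given, and $f\in C^{p+1}(\mathbb R^n)$. Let $X$ be either $D$ or $\mathbb R^n$.

**Assumption A1.** *Inequality (2) holds whenever $x\in X$ and $x+s\in X$.*

**Assumption A2.** *We have $f(x^0)-\inf_Df\le\Delta$, and $\|H(x)\|\le\kappa$ for all $x\in X$.*

The constants $L$, $\kappa$, and $\Delta$ are positive unless stated otherwise. An algorithm knows them, as well as $D$, $x^0$, and $\varepsilon$. One evaluation returns $f$ and all its derivatives at any point of $\mathbb R^n$.

A class of problems, of unrestricted dimension, *needs $N$ evaluations* if every randomized algorithm has a problem in the class on which, with probability at least $3/4$, none of the first $N$ evaluated points is $\varepsilon$-stationary. For $p\ge3$, define

$$K=\frac{\kappa^p}{L\varepsilon^{p-1}},\qquad N_p(\varepsilon)=\Delta\,\kappa^{1/(p-1)^2}L^{(p-2)/(p-1)^2}\,\varepsilon^{-p/(p-1)}.$$

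We first recall [3, Theorem 3.1], in the simple form obtained with a fixed regularization parameter.

**Proposition 2.1.** *Suppose that $f(x^0)-\inf_Df\le\Delta$ and that (2) and (3) hold on $D$ with order $q\le p$ and constant $M>0$. Then regularization of order $q$ finds an $\varepsilon$-stationary point with at most $C(1+\Delta M^{1/q}\varepsilon^{-(q+1)/q})$ evaluations.*

*Proof.* Let $s$ minimize $T_q(x,s)+2M\|s\|^{q+1}$ subject to $x+s\in D$. By (2), $f(x+s)\le f(x)-M\|s\|^{q+1}$. By (3), the optimality of $s$, and the nonexpansiveness of $P_D$, we have $\|g_P(x+s)\|\le(2q+3)M\|s\|^q$. Summing the decreases gives the bound. ∎

**Lemma 2.1.** *Assumption A1 is equivalent to*

$$\nabla^{p+1}f(x)[v]^{p+1}\le(p+1)!\,L\|v\|^{p+1}\quad\text{for all }x\in X,\ v\in\mathbb R^n. \tag{4}$$

*Proof.* For interior $x$, put $s=tv$ in (2), divide by $t^{p+1}$, and let $t\downarrow0$. Continuity extends (4) to $X$. The converse is Taylor's formula. ∎

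**Theorem 2.1.** *If $p$ is even, Assumption A1 implies (3) on $X$ with constant $(p+1)L$. Hence, if $f(x^0)-\inf_Df\le\Delta$, then $C(1+\Delta L^{1/p}\varepsilon^{-(p+1)/p})$ evaluations suffice.*

*Proof.* Applying (4) to $v$ and $-v$ gives $\|\nabla^{p+1}f\|\le(p+1)!\,L$ on $X$. Use Taylor's formula and Proposition 2.1. ∎

For odd $p$, changing the sign of $v$ gives no information. A one-sided interpolation inequality, of the type studied by Hörmander [11], still controls the preceding derivative.

**Theorem 2.2.** *Let $p\ge3$ and suppose that Assumptions A1 and A2 hold. Then $C(1+\Delta\kappa\varepsilon^{-2})$ evaluations suffice to find an $\varepsilon$-stationary point. If $X=\mathbb R^n$, then $C(1+N_p(\varepsilon))$ evaluations suffice.*

*Proof.* The first claim is Proposition 2.1 with $q=1$.

For the second, let $\|v\|=1$, $\psi(t)=v^TH(x+tv)v$, $k=p-2$, and $\tau=(\kappa/L)^{1/(p-1)}$. Since $|\psi|\le\kappa$, the mean value theorem for $k$th differences gives $t_-\in[-k\tau,0]$ and $t_+\in[0,k\tau]$ with $|\psi^{(k)}(t_\pm)|\le2^k\kappa\tau^{-k}=2^kL\tau$. By (4),

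$$\psi^{(k)}(t_+)-(p+1)!\,Lk\tau\le\psi^{(k)}(0)\le\psi^{(k)}(t_-)+(p+1)!\,Lk\tau .$$

Thus, $\|\nabla^pf\|\le CL\tau$ everywhere. Apply Proposition 2.1 with $q=p-1$ and $M=CL\tau$. ∎

## 3. A chain with a one-sided derivative bound.

In this section, $p\ge3$ is odd. The chain function of [6] reveals one hidden direction per evaluation. We place each link in its own block of variables. In every block, we then subtract a radial function that dominates the chain at order $p+1$ but has a bounded derivative of order $p$.

**Lemma 3.1.** *In every dimension, the function $\phi(x)=(1+\|x\|^2)^{p/2}$ satisfies*

$$\nabla^{p+1}\phi(x)[v]^{p+1}\ge(1+\|x\|^2)^{-(p+2)/2}\|v\|^{p+1}$$

*and $\|\nabla^k\phi(x)\|\le C(1+\|x\|^2)^{(p-k)/2}$ for $0\le k\le p$.*

*Proof.* On a line parameterized by arc length, $\phi$ has the form $y(t)=(\beta^2+t^2)^{p/2}$ with $\beta\ge1$. Differentiating $(\beta^2+t^2)y'=pty$ a total of $k$ times gives

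$$(\beta^2+t^2)y^{(k+1)}=(p-2k)\,t\,y^{(k)}+k(p+1-k)\,y^{(k-1)}.$$

The upper bounds follow by induction. The case $k=p+1$ shows that $y^{(p+1)}$ is a constant multiple of $(\beta^2+t^2)^{-(p+2)/2}$. The cases $k=1,3,\dots,p$ at $t=0$ give $y^{(p+1)}(0)=(p!!)^2/\beta$. Therefore, $y^{(p+1)}(t)=(p!!)^2\beta^{p+1}(\beta^2+t^2)^{-(p+2)/2}$, which proves the lower bound. ∎

Fix a nonincreasing $C^\infty$ function $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $R\ge5$, define the truncation $[\psi]_R(x)=\zeta(\|x\|/R)\psi(x)$. Suppose that

$$\|\nabla^k\psi(x)\|\le CR^{p-k}\quad\text{for }\|x\|\le2R,\ 0\le k\le p. \tag{5}$$

By Leibniz's rule, $[\psi]_R$ satisfies the same bounds on the whole space, and

$$\big\|\nabla^{p+1}[\psi]_R(x)-\zeta(\|x\|/R)\nabla^{p+1}\psi(x)\big\|\le C/R. \tag{6}$$

The left-hand side of (6) vanishes for $\|x\|\le R$. By Lemma 3.1, $\phi$ satisfies (5).

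Let $a(t)=1-\zeta(2t)$ and $b(t)=\int_{-\infty}^t\zeta(|\tau|)\,d\tau$. Following [6], define

$$h(t_1,\dots,t_N)=\sum_{i=1}^N\big[a(-t_{i-1})b(-t_i)-a(t_{i-1})b(t_i)\big],\qquad t_0=1. \tag{7}$$

Fix a unit vector $e\in\mathbb R^d$, and let $U=(u_1,\dots,u_N)$ consist of unit vectors orthogonal to $e$. For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, set

$$t_i=\frac{\zeta(\|x_i\|)\,u_i^Tx_i}{\ell},\qquad G_U(x)=\gamma\ell^{p+1}h(t_1,\dots,t_N),\qquad \Phi_U(x)=G_U(x)-\sum_{i=1}^N[\phi]_R(x_i).$$

The constant $\gamma\in(0,1]$ is fixed in the next lemma, and $\ell\in(0,1/2]$ will be fixed later. Both depend only on $p$. Write $\eta=\gamma\ell^p$.

**Lemma 3.2.** *For a suitable $\gamma$, the following statements hold, with $\gamma$ and $C$ independent of $\ell$, $R$, $N$, $d$, and $U$.*

(a) *We have $|G_U|\le4N$, $\|\nabla^k\Phi_U\|\le CR^{p-k}$ for $2\le k\le p$, and*

$$\nabla^{p+1}\Phi_U(x)[v]^{p+1}\le\frac CR\sum_{i:\ \|x_i\|>R}\|v_i\|^{p+1}.$$

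(b) *If $|t_N|<1$, there is an index $j$ such that $\|\nabla_{x_j}G_U\|\le C\eta$ and, in case $\|x_j\|\le1$,*

$$|u_j^Tx_j|\le\ell\quad\text{and}\quad\nabla_{x_j}G_U=-\beta u_j\ \text{ with }\ \eta\le\beta\le C\eta. \tag{8}$$

*Proof.* Each summand of (7) has absolute value at most $4$, has bounded derivatives, and involves at most two consecutive blocks. Along a direction $v$, the $k$th derivative of $t_i$ is bounded by $C\|v_i\|^k/\ell$, and it vanishes if $\|x_i\|>2$. The chain rule gives

$$\big|\nabla^kG_U(x)[v]^k\big|\le C\gamma\ell^{p+1-k}\sum_{i:\ \|x_i\|\le2}\|v_i\|^k,\qquad1\le k\le p+1. \tag{9}$$

Choose $\gamma$ so that $C\gamma\le5^{-(p+2)/2}$ in (9). Then (a) follows from Lemma 3.1, (6), and the inequality $\sum_i\|v_i\|^k\le\|v\|^k$ for $k\ge2$.

For (b), let $j$ be the first index with $|t_j|<1$. Since $a$, $a'$, $b$, and $b'$ are nonnegative, every term of $\partial h/\partial t_j$ is nonpositive. One of them equals $-1$, because $|t_{j-1}|\ge1$ and $b'(\pm t_j)=1$. Thus, $-C\le\partial h/\partial t_j\le-1$. If $\|x_j\|\le1$, then $t_j=u_j^Tx_j/\ell$ and $\nabla t_j=u_j/\ell$, which gives (8). The norm bound is (9) with $k=1$. ∎

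**Lemma 3.3.** *Let $d\ge1+64N^2/\ell^2$. Suppose that an objective function is the sum of a known function and a known multiple of $G_U$ composed with a known linear map. For every randomized algorithm, there exists $U$ such that, with probability at least $3/4$, $|t_N|<1$ at each of the first $N$ evaluated points.*

*Proof.* Draw the $u_i$ independently and uniformly from the unit sphere of $e^\perp$. Consider a modified run, in which the $k$th evaluation is answered using only the first $k$ summands of (7). Its $k$th point is independent of $u_k,\dots,u_N$. At that point, for $i\ge k$, we have $\mathbb E\,t_i^2\le4/(\ell^2(d-1))$, and so $\Pr(|t_i|\ge1/2)\le1/(4N^2)$.

Hence, with probability at least $3/4$, $|t_i|<1/2$ at the $k$th point for all $1\le k\le i\le N$. On this event, the omitted summands vanish near each evaluated point, so the modified and true runs coincide. Averaging over $U$ finishes the proof. ∎

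## 4. Unconstrained optimization with odd $p\ge5$.

Subtracting $\phi$ has created a steep descent that owes nothing to the chain. We remove it by adding a polynomial of degree $p$, which does not affect (4). This requires cancelling the term $\|x\|^{p+1}$ in the expansion of $\phi$. To do so, we add one variable $w$ per block and a steep valley along $w=\|x\|^2$, where that term agrees with a polynomial of lower degree. The valley is quartic, which is why $p\ge5$ is needed.

For a single block $z=(x,w)\in\mathbb R^d\times\mathbb R$, write $r=\|x\|$ and $\xi=w-r^2$. Let $m=(p+1)/2$ and $\alpha_i=\binom{p/2}{i}$, and note that $\alpha_m>0$. Define

$$P(z)=A\xi^2+\Pi(z),\qquad\Pi(z)=\alpha_m\big(2wr^{p-1}-w^2r^{p-3}\big)+\sum_{i=0}^{m-1}\alpha_ir^{2i},$$

where $A=A_0R^{p-4}$ and $A_0\ge\alpha_m+1$ is a constant. The polynomial $P$ has degree $p$ and satisfies (5). Since $2wr^{p-1}-w^2r^{p-3}=r^{p+1}-\xi^2r^{p-3}$, we have

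$$\Psi(z):=P(z)-\phi(x)=\xi^2\big(A-\alpha_mr^{p-3}\big)+\theta(r^2), \tag{10}$$

where $\theta(t)=\sum_{i=0}^m\alpha_it^i-(1+t)^{p/2}$.

The derivatives of $\theta$ up to order $m$ vanish at $0$. Moreover, $0<\theta^{(m+1)}\le C$ on $[0,\infty)$, because exactly one of the factors $p/2-i$, $0\le i\le m$, is negative. Thus, on $(0,\infty)$, $\theta'$ is positive and increasing, and $\theta'(t)\le Ct^m$.

Finally, with $\omega(t)=\int_0^ta(\tau)\,d\tau$ and a constant $A_1$, define

$$W(z)=[P]_R(z)-[\phi]_R(x)+A_1R^p\,\omega(\|z\|/R),\qquad F_U(z_1,\dots,z_N)=G_U(x_1,\dots,x_N)+\sum_{i=1}^NW(z_i).$$

**Lemma 4.1.** *There are $A_0$, $A_1$, and $c$, depending only on $p$, such that $W\ge0=W(0)$, and $\|\nabla W(z)\|\ge c$ whenever $\max\{r,|\xi|\}\ge1$.*

*Proof.* Assume first that $\|z\|\le R$, so that $W=\Psi+A_1R^p\omega(\|z\|/R)$. Let $\mathcal E$ denote differentiation along the vector field $(x,2w)$. Then $\mathcal Er^2=2r^2$ and $\mathcal E\xi=2\xi$.

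If $r^2\le2R$, then $r^{p-3}\le CR^{p-4}$, because $p\ge5$. By (10), for large $A_0$,

$$\mathcal E\Psi=\xi^2\big(4A-(p+1)\alpha_mr^{p-3}\big)+2r^2\theta'(r^2)\ge\xi^2+2r^2\theta'(r^2).$$

If $r^2>2R$, then $|w|\le R<r^2/2$, so $\xi^2\ge r^4/4\ge r^2$. Each of $|w|r^{p-1}$, $w^2r^{p-3}$, and $r^p$ is at most $R^{p-4}r^4$. Hence, $|\mathcal E(\Pi-\phi)|\le CR^{p-4}\xi^2$, with $C$ independent of $A_0$. For large $A_0$,

$$\mathcal E\Psi\ge(4A_0-C)R^{p-4}\xi^2\ge\xi^2+r^2.$$

In both cases, $\mathcal EW\ge\mathcal E\Psi\ge0$. So $W(tx,t^2w)$ is nondecreasing for $t\in[0,1]$, and $W(z)\ge W(0)=0$. If $\mu=\max\{r,|\xi|\}\ge1$, the two estimates give $\mathcal EW\ge c\mu^2$. Since $\|(x,2w)\|\le r+2r^2+2|\xi|\le5\mu^2$, we obtain $\|\nabla W\|\ge c/5$.

Now fix $A_0$ and assume that $\|z\|\ge R$. The first two terms of $W$ are bounded by $CR^p$, and their gradients by $CR^{p-1}$. The third is at least $A_1\omega(1)R^p$, and its gradient has norm $A_1R^{p-1}$. For large $A_1$, we get $W\ge0$ and $\|\nabla W\|\ge1$. ∎

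**Lemma 4.2.** *If $\ell$ is small enough, depending only on $p$, then $\|\nabla F_U\|>\eta/2$ whenever $|t_N|<1$.*

*Proof.* Suppose that $\|\nabla F_U\|\le\eta/2$. Take $j$ from Lemma 3.2(b), and write $z=(x,w)=z_j$ and $u=u_j$. Then $\|\nabla W(z)\|\le C\eta$. For small $\ell$, Lemma 4.1 forces $r<1$ and $|\xi|<1$. In particular, $\|z\|<\sqrt5<R/2$, so $W=\Psi$ near $z$. By (8) and (10),

$$\partial_wF_U=2\xi(A-\alpha_mr^{p-3}),\qquad\nabla_xF_U=\mu x-\beta u,$$

where

$$\mu=-2\,\partial_wF_U-(p-3)\alpha_m\xi^2r^{p-5}+2\theta'(r^2).$$

If $r\ge2\ell$, then $|u^Tx|\le r/2$. The component of $\nabla_xF_U$ orthogonal to $x$ then has norm at least $\sqrt3\,\eta/2$, a contradiction.

If $r<2\ell$, we use $|\xi|\le|\partial_wF_U|\le\eta/2$ to obtain $|\mu|r\le C(\eta\ell+\ell^{p+2})$. Since $\eta=\gamma\ell^p$, this is less than $\eta/2$ for small $\ell$. Thus, $\|\nabla_xF_U\|>\eta/2$, again a contradiction. ∎

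**Theorem 4.1.** *Let $p\ge5$ be odd and $K\ge5^{(p-1)^2}$. The class of $C^\infty$ problems that satisfy Assumptions A1 and A2 with $D=X=\mathbb R^n$ needs $\lfloor cN_p(\varepsilon)\rfloor$ evaluations.*

*Proof.* The difference $F_U-\Phi_U$ is a sum of functions of separate blocks. By (5), (6), and $\nabla^{p+1}P=0$, its derivatives of order $k$ are bounded by $CR^{p-k}$ for $2\le k\le p+1$. Lemmas 3.2, 4.1, and 4.2 therefore give constants $0<c_1\le1\le C_1$ such that

$$\|\nabla^2F_U\|\le C_1R^{p-2},\qquad\nabla^{p+1}F_U[v]^{p+1}\le\frac{C_1}R\|v\|^{p+1},\qquad F_U(0)-\inf F_U\le C_1N, \tag{11}$$

and $\|\nabla F_U\|>c_1$ whenever $|t_N|<1$. Choose

$$R=K^{1/(p-1)^2},\qquad\tau=\frac{\kappa}{C_1R^{p-2}},\qquad\sigma=\frac{\varepsilon}{c_1\tau},\qquad N=\Big\lfloor\frac{\Delta}{C_1\tau\sigma^2}\Big\rfloor. \tag{12}$$

We may assume that $N\ge1$. Let $f(z)=\tau\sigma^2F_U(z/\sigma)$, with initial point $0$. Assumption A2 holds by (11). For unit vectors $v$, using $p(p-2)+1=(p-1)^2$,

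$$\nabla^{p+1}f[v]^{p+1}\le\frac{C_1\tau\sigma^{1-p}}R=\Big(\frac{c_1}{C_1}\Big)^{p-1}\frac{\kappa^p}{\varepsilon^{p-1}R^{(p-1)^2}}\le L.$$

So Assumption A1 holds by Lemma 2.1. Moreover, $\|g\|>c_1\tau\sigma=\varepsilon$ whenever $|t_N|<1$. Since $N=\lfloor(c_1/C_1)^2N_p(\varepsilon)\rfloor$, Lemma 3.3 completes the proof. ∎

**Corollary 4.1.** *Let $p\ge5$ be odd, and fix $L,\Delta,\varepsilon>0$. No finite number of evaluations suffices for all unconstrained problems that satisfy Assumption A1 and $f(x^0)-\inf f\le\Delta$.*

*Proof.* Let $\kappa\to\infty$ in Theorem 4.1. ∎

## 5. Bound-constrained optimization.

In this section, $p\ge3$ is odd. The boundary of the feasible set will replace the quartic valley, which allows us to include $p=3$. We first work on the unit ball $\mathbb B\subset\mathbb R^d$, on whose boundary $\phi$ is constant. We then approximate the ball by a linear image of a cube. Redefine

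$$P(x)=(2+2e^Tx)^p,\qquad F_U(x_1,\dots,x_N)=\Phi_U(x_1,\dots,x_N)+\sum_{i=1}^N[P]_R(x_i).$$

Again, $P$ has degree $p$ and satisfies (5).

**Lemma 5.1.** *For a suitable $\ell$, there is $c_0>0$, both depending only on $p$, with the following property. If all $x_i\in\mathbb B$ and $|t_N|<1$, then, for some $j$, the vector $v=\nabla_{x_j}F_U$ satisfies $\|v\|\le C$ and $v^Tx_j+\|v\|\ge c_0$.*

*Proof.* Take $j$ from Lemma 3.2(b), and write $x=x_j$, $u=u_j$, and $w=e^Tx$. By (8),

$$v=\nu e-\mu x-\beta u,\qquad\nu=2p(2+2w)^{p-1},\qquad\mu=p(1+\|x\|^2)^{p/2-1}.$$

Clearly, $\|v\|\le C$. The nonnegative quantity $\Gamma=v^Tx+\|v\|$ is a continuous function of $(\|x\|,w,u^Tx,\beta)$. The restrictions

$$w^2+(u^Tx)^2\le\|x\|^2\le1,\qquad|u^Tx|\le\ell,\qquad\eta\le\beta\le C\eta$$

define a compact set that does not depend on $d$, $N$, or $R$. So it is enough to prove that $\Gamma\neq0$ on this set.

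Observe that $e^Tv=\nu-\mu w>0$. This is immediate for $w<0$, while for $w\ge0$ we have $\nu\ge p2^p>\mu$. In particular, $v\ne0$.

If $\Gamma=0$, then $x=-v/\|v\|$. Hence, $\|x\|=1$, $w<0$, and the nonzero vector $\nu e-\beta u$ is a multiple of $x$. It follows that

$$w^2+(u^Tx)^2=1\quad\text{and}\quad\beta|w|=\nu|u^Tx|.$$

The first equation gives $1+w\le\ell^2$, so $|w|\ge1/2$ and $\nu\le C\ell^{2p-2}$. The second then gives $\gamma\ell^p\le\beta\le C\ell^{2p-1}$. This is false for small $\ell$. ∎

The next lemma is a version of the classical fact that a ball is a limit of zonotopes (see [4]). We need the bounds on the cube and on the linear map to be independent of $d$.

**Lemma 5.2.** *For all $d$ and $\delta\in(0,1)$, there are a cube $Y\subset\mathbb R^J$ centered at $0$ and a matrix $Q\in\mathbb R^{d\times J}$ such that $\|y\|\le2$ on $Y$, $\|Q\|\le2$, and $(1-\delta)\mathbb B\subseteq QY\subseteq\mathbb B$.*

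*Proof.* Let $q_1,q_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. Set $Q=J^{-1/2}[q_1\cdots q_J]$ and $Y=\rho J^{-1/2}[-1,1]^J$, where $\rho=(1-\delta/2)\sqrt{\pi/2}<2$.

By the law of large numbers, almost surely $QQ^T\to I$ as $J\to\infty$. Likewise, the support function $v\mapsto\rho J^{-1}\sum_k|q_k^Tv|$ of $QY$ tends to $(1-\delta/2)\|v\|$ on a countable dense set. These functions are eventually $4$-Lipschitz, so the convergence is uniform on the unit sphere. Any sufficiently large $J$ works. ∎

**Theorem 5.1.** *Let $p\ge3$ be odd, and consider $C^\infty$ problems in which $D$ is a bounded box.*

(a) *If $K\ge\max\{5,\kappa\}^{(p-1)^2}$, the class defined by Assumptions A1 and A2 with $X=\mathbb R^n$ needs $\lfloor cN_p(\varepsilon)\rfloor$ evaluations.*

(b) *The class defined by Assumptions A1 and A2 with $X=D$ needs $\lfloor c\min\{1,\kappa\}\Delta\varepsilon^{-2}\rfloor$ evaluations, even for $L=0$.*

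*Proof.* With the constants of Lemma 5.1, choose $\delta\in(0,1)$ so that $C\delta\le c_0/2$. Take $Q$ and $Y$ from Lemma 5.2, and define $\hat F(y)=F_U(Qy_1,\dots,Qy_N)$. By Lemma 3.2(a) and (6), $\hat F$ satisfies (11) for a suitable $C_1\ge1$, with the infimum taken over $Y^N$.

Let $y\in Y^N$ satisfy $|t_N|<1$, and take $j$ and $v$ from Lemma 5.1. There is $y'\in Y$ with $Qy'=-(1-\delta)v/\|v\|$. Thus, $\hat v=Q^Tv=\nabla_{y_j}\hat F(y)$ satisfies $\hat v^T(y_j-y')\ge c_0/2$. For $s=P_Y(y_j-\hat v)-y_j$, the projection inequality $(\hat v+s)^T(y'-y_j-s)\ge0$ gives

$$c_0/2\le\hat v^T(y_j-y')\le\|s\|\big(\|y'-y_j\|+\|\hat v\|\big)\le C\|s\|.$$

Hence, $\|s\|>c_1$ for a constant $c_1\in(0,1]$.

Define $f(y)=\tau\sigma^2\hat F(y/\sigma)$ and $D=\sigma Y^N$, with initial point $0$. For $0<\tau\le1$, a coordinatewise comparison shows that $\|P_Y(y_j-\tau\hat v)-y_j\|\ge\tau\|s\|$. Therefore, $\|g_P\|>c_1\tau\sigma$ at every feasible point with $|t_N|<1$.

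For (a), use the parameters (12). The hypothesis gives $R\ge\max\{5,\kappa\}$, so $\tau\le1$. The proof ends as that of Theorem 4.1.

For (b), take $R=5$ and $\tau=\min\{1,\kappa/(C_15^{p-2})\}$, with $\sigma$ and $N$ as in (12). Then Assumption A2 holds and $N\ge\lfloor c\min\{1,\kappa\}\Delta\varepsilon^{-2}\rfloor$. Since $QY\subseteq\mathbb B$, the truncations are inactive on $D$. Lemma 3.2(a) and $\nabla^{p+1}P=0$ then give $\nabla^{p+1}f[v]^{p+1}\le0$ on $D$ for every direction $v$. So Assumption A1 holds with $L=0$, and Lemma 3.3 applies. ∎

## 6. Unconstrained optimization with $p=3$.

Consider now $D=X=\mathbb R^n$ and $p=3$. We replace $f(x)$ by $f(\varrho x)/(L\varrho^4)$, where $\varrho=(\varepsilon/L)^{1/3}$. This reduces the problem to $L=\varepsilon=1$, and changes $\Delta$ and $\kappa$ into $\Delta L^{1/3}\varepsilon^{-4/3}$ and $K^{1/3}$.

The algorithm applies Newton's method to a proximal function and monitors its convergence. A failure of fast convergence exposes a direction in which the quadratic model is inaccurate. By (4), a long step in that direction, or in the opposite one, then produces a large decrease.

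Below, "best" refers to the value of $f$. Once $x^{k+1}$ is defined, the algorithm sets $k\leftarrow k+1$ and returns to Step 1.

**Algorithm 6.1.** *Let $x^0$ be given. Set $\bar\delta=10^{-6}$ and $k\leftarrow0$. Stop as soon as a point with $\|g\|\le1$ is evaluated.*

**Step 1.** *If $\lambda_1(H(x^k))<-1$, take a corresponding unit eigenvector $u$, and let $x^{k+1}$ be the best of $x^k\pm u/2$.*

**Step 2.** *Define $F(y)=f(y)+\frac32\|y-x^k\|^2$ and $y^0=x^k$, and set $j\leftarrow0$. Throughout the iteration, write*

$$B_j=\nabla^2F(y^j),\qquad s^j=-B_j^{-1}\nabla F(y^j),\qquad\delta_j=\|s^j\|_{B_j}.$$

*If $\delta_0>\bar\delta$, put $s=\bar\delta s^0/\delta_0$, and let $x^{k+1}$ be the best of $x^k+s$ and $x^k-4s$.*

**Step 3.** *Define $y^{j+1}=y^j+s^j$ and test the conditions*

$$F(y^{j+1})\le F(y^j),\qquad\|\nabla F(y^{j+1})\|_{B_j^{-1}}\le\tfrac12\delta_j^{3/2},\qquad B_{j+1}\succeq(1-\delta_j^{1/2})B_j. \tag{13}$$

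*If all three hold, set $j\leftarrow j+1$ and repeat Step 3.*

**Step 4.** *Choose $w$ according to the first condition in (13) that fails.*

- *For the first condition, $w=0$.*
- *For the second, $w$ is the positive multiple of $B_j^{-1}\nabla F(y^{j+1})$ with $\|w\|_{B_j}=\delta_j$.*
- *For the third, $w$ satisfies $\|w\|_{B_j}=\delta_j$ and $w^T(B_{j+1}-B_j)w<-\delta_j^{5/2}$.*

*Let $x^{k+1}$ be the best of the points $y^j\pm(s^j+iw)/(3\delta_j)$, $i\in\{-1,0,1,2\}$.*

Only $f$, $g$, and $H$ are evaluated, and the only subproblems are linear systems and symmetric eigenvalue problems. The constants were chosen to shorten the proofs.

**Lemma 6.1.** *Whenever Step 3 is entered with index $j$, we have $B_j\succeq I$, $F(y^j)\le f(x^k)$, $\delta_j\le\bar\delta^{(3/2)^j}$, and*

$$\|g(y^j)\|\le\|B_j\|^{1/2}\delta_j+6\bar\delta. \tag{14}$$

*Proof.* Initially, $B_0\succeq2I$ and $\delta_0\le\bar\delta$. For $i<j$, (13) gives

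$$\delta_{i+1}\le\tfrac12(1-\delta_i^{1/2})^{-1/2}\delta_i^{3/2}\le\delta_i^{3/2}.$$

Hence, $\sum_{i<j}\delta_i^{1/2}\le1/2$ and $\sum_{i<j}\delta_i\le2\bar\delta$. The first sum gives $B_i\succeq B_0/2\succeq I$ for all $i\le j$. The second then gives $\|y^j-x^k\|\le2\bar\delta$. Since $g(y^j)=\nabla F(y^j)-3(y^j-x^k)$, (14) follows. The bound on $F(y^j)$ comes from the first condition in (13). ∎

In particular, $\delta_j>0$ as long as the algorithm has not stopped.

**Lemma 6.2.** *Suppose that Assumption A1 holds with $p=3$, $L=1$, and $X=\mathbb R^n$. If $x^{k+1}$ is defined at Step 1 or Step 2, then $f(x^{k+1})\le f(x^k)-\bar\delta^2/4$. If it is defined at Step 4 with index $j$, then $f(x^{k+1})\le f(x^k)-4(j+1)$.*

*Proof.* At Step 1, (2) shows that the mean of the two trial values is at most $f(x^k)-1/8+1/16$.

At Step 2, we have $g(x^k)^Ts\le-\bar\delta^2$, $s^TH(x^k)s\le\bar\delta^2$, and $\|s\|\le\bar\delta$. The cubic terms cancel in the following combination of two instances of (2):

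$$64f(x^k+s)+f(x^k-4s)\le65f(x^k)+60\,g(x^k)^Ts+40\,s^TH(x^k)s+320\|s\|^4\le65f(x^k)-19\bar\delta^2 .$$

This proves the first claim.

For Step 4, write $y$, $s$, $B$, and $\delta$ for $y^j$, $s^j$, $B_j$, and $\delta_j$. Define

$$\mathcal R(v)=F(y+v)-F(y)-\nabla F(y)^Tv-\tfrac12v^TBv,\qquad\psi(t)=\mathcal R(s+tw),$$

and let $E=\max\{|\psi(i)|: i=-1,0,1,2\}$. By (4), $\psi^{(4)}\le24\delta^4$. The standard difference formulas give, for some $\tau_1$ and $\tau_2$,

$$\psi'(0)=\tfrac16\big(-2\psi(-1)-3\psi(0)+6\psi(1)-\psi(2)\big)+\tfrac1{12}\psi^{(4)}(\tau_1)\le2E+2\delta^4,$$

$$\psi''(0)=\psi(-1)-2\psi(0)+\psi(1)-\tfrac1{12}\psi^{(4)}(\tau_2)\ge-4E-2\delta^4.$$

On the other hand,

$$\psi(0)=F(y^{j+1})-F(y)+\delta^2/2,\qquad\psi'(0)=\nabla F(y^{j+1})^Tw,\qquad\psi''(0)=w^T(B_{j+1}-B)w.$$

The three possible failures imply, respectively, $\psi(0)>\delta^2/2$, $\psi'(0)>\delta^{5/2}/2$, and $\psi''(0)<-\delta^{5/2}$. In each case, $E\ge\delta^{5/2}/5$. Thus, one of the vectors $v=s+iw$ satisfies

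$$|\mathcal R(v)|\ge\delta^{5/2}/5\quad\text{and}\quad\|v\|\le\|v\|_B\le3\delta.$$

Let $\varphi(t)=\mathcal R(tv)-\|v\|^4t^4$. By (4), $\varphi'''$ is nonincreasing. Hence, so is

$$\frac{\varphi(t)}{t^3}=\frac12\int_0^1(1-\tau)^2\varphi'''(\tau t)\,d\tau,\qquad t\ne0.$$

For $T=1/(3\delta)>1$, this yields $\varphi(T)\le T^3\varphi(1)$ and $\varphi(-T)\le-T^3\varphi(1)$. Since $T\|v\|\le1$,

$$\min_\pm\mathcal R(\pm Tv)\le-T^3|\mathcal R(v)|+2\le2-\frac{\delta^{-1/2}}{135}.$$

The linear and quadratic terms of $F$ contribute at most $\delta+1/2<1$ at $y\pm Tv$. By Lemma 6.1, $F(y)\le f(x^k)$ and $\delta^{-1/2}\ge1000(j+1)$. As $f\le F$, we conclude that

$$f(x^{k+1})\le f(x^k)+3-7(j+1)\le f(x^k)-4(j+1).\qquad∎$$

**Theorem 6.1.** *Suppose that Assumptions A1 and A2 hold with $p=3$ and $D=X=\mathbb R^n$. Applied to the rescaled function, Algorithm 6.1 finds an $\varepsilon$-stationary point with at most*

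$$C\big(\Delta L^{1/3}\varepsilon^{-4/3}+\log\log(K+16)\big)$$

*evaluations. If $K$ exceeds an absolute constant, this class of problems needs $\lfloor c\Delta L^{1/3}\varepsilon^{-4/3}\rfloor$ evaluations.*

*Proof.* By Lemma 6.2, the number of evaluations in a completed iteration is at most a constant times the decrease that it produces. Summing gives the first term. Since $\|B_j\|\le K^{1/3}+3$, Lemma 6.1 shows that the stopping test is met after at most $C\log\log(K+16)$ consecutive executions of Step 3. So every iteration is finite, and the last one costs at most the second term.

The lower bound is that of [6]. To see that it is compatible with the Hessian bound, take the function $F_U$ of Section 4 with $p=R=5$. Its second and fourth derivatives are bounded by absolute constants. Let $f(z)=\tau\sigma^2F_U(z/\sigma)$, with $\sigma=C(\varepsilon/L)^{1/3}$, $\tau=\varepsilon/(c_1\sigma)$, and $N$ as in (12). For large $C$, Assumption A1 holds with $p=3$. The Hessian norm is at most a constant times $\kappa K^{-1/3}$, so Assumption A2 holds for large $K$. Now apply Lemma 3.3. ∎

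## 7. Conclusions.

Theorems 2.2, 4.1, 5.1, and 6.1 establish the table of Section 1. For odd $p\ge3$, the gradient inequality (3) cannot be removed from the constrained theory of [3], whatever algorithm is used. On a box, a function may lie below all of its $p$th-order Taylor polynomials and still require as many evaluations, in order of magnitude, as projected gradients need in the worst case. Without constraints, the one-sided bound of odd order $p\ge5$ gives the same exponent as a Lipschitz condition of order $p-1$, whereas for $p=3$ the exponent $4/3$ is preserved.

Two questions remain open here. Our examples have large dimension, and smaller exponents may be attainable when $n$ is fixed. Also, Algorithm 6.1 is given $L$ and uses extrapolation, and we have not decided whether the unmodified third-order algorithm of [3] attains the exponent $4/3$ under the assumptions of Theorem 6.1.
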